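# A Tight Approximation Ratio for FastKMeans++ with a Gaussian Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

FastKMeans++ maps $n$ points to $m$ dimensions, runs $k$-means++ and $Z$ local search steps on the images, and returns the corresponding input points as centers. It was proposed with $m=\Theta(\log n)$. For a Gaussian sketch and $Z\ge k$, we show that the worst-case approximation ratio it achieves with probability $0.9$ is
$$\Theta\big(k^{4/m}\,(Z/k)^{2/(m+2)}\big).$$
The worst case therefore gets worse as the search runs longer, because the search overfits the sketch. The same formula gives the expected ratio when $m\ge3$ and $Z$ exceeds a fixed multiple of $k\log\log k$. For such $Z$, and for $n\ge 2k$ points of unrestricted dimension, $m=\Theta(\log\min\{n,Z\})$ suffices for a constant expected ratio and is necessary with every oblivious linear sketch. At the prescribed $Z=\Theta(k\log\log k)$, the optimal sketch dimension is $\Theta(\log k)$.

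## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ points in $\mathbb R^d$ to their nearest centers. The $k$-means++ seeding rule gives an $O(\log k)$ approximation in expectation [AV07]. Lattanzi and Sohler [LS19] reduced the ratio to a constant by adding $O(k\log\log k)$ steps of local search.

Liang, Sarkhel, Song, Yin, Yin and Zhuo [LSS+22] run both phases on a Johnson–Lindenstrauss sketch [JL84] of dimension $m=\Theta(\log n)$. Their algorithm, FastKMeans++, takes $\widetilde O(nd+nk^2)$ time. Both the sketching time and the time for a distance computation are linear in $m$, and their experiments speed the algorithm up by decreasing $m$. They leave lower bounds as an open direction.

This paper determines how far $m$ can be decreased. It is known that $O(\log k)$ dimensions preserve the cost of every *partition* [MMR19]. That does not answer the question, because FastKMeans++ returns *input points*. A distant point may land in the middle of a cluster in the sketch, and local search will prefer it to the cluster's own members. The damage depends on how many chances the search has to find such a point. We compute this dependence up to constant factors.

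### 1.1 Our Results

Throughout, $k\ge2$, the input may contain repeated points, and its dimension is unrestricted. Let $Z_0(k):=10^5k\max\{1,\log\log k\}$.

**Theorem 1.1** (Informal version of Theorem 5.1). *With an $m$-dimensional Gaussian sketch and $Z\ge k$ local search steps, the worst-case ratio that FastKMeans++ achieves with probability $0.9$ is $\Theta(k^{4/m}(Z/k)^{2/(m+2)})$. If $m\ge3$ and $Z\ge Z_0(k)$, this is also its worst-case expected ratio. The hidden constants are absolute.*

No other linear sketch lowers the order of the dimension needed for a constant ratio.

**Theorem 1.2** (Informal version of Theorem 5.2 and Corollary 5.3). *Let $n\ge2k$. With any oblivious linear sketch to $m$ dimensions, FastKMeans++ has worst-case ratio $\Omega(k^{4/m}+\min\{n,Z\}^{2/(m+2)})$ on inputs with at most $n$ points. For $Z\ge Z_0(k)$, the least $m$ that gives a constant expected ratio is $\Theta(\log\min\{n,Z\})$.*

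So the $\log n$ in [LSS+22] can be replaced by $\log k$, and by nothing of smaller order. If the search runs for $n$ or more steps, then $\log n$ is optimal.

The main work in the lower bound is to make the two factors of Theorem 1.1 multiply. Our instance has $k+1$ important locations, so one of them must go without a center. Small tie-breaking weights steer this vacancy to a place where two distant clusters collide in the sketch. At that moment the algorithm holds a $3$-approximation. It later finds a point of the wrong cluster that improves the sketched cost, and it never recovers.

For the upper bound, the obstacle is that the sampled points depend on the sketch. We show that a harmful point is sampled with probability controlled by the current cost of the points it harms. This bounds the expected damage per sample for every history of the search.

## 2 Related Work

**Seeding and local search.** Choo, Grunau, Portmann and Rozhoň [CGPR20] showed that $k$ local search steps already give a constant ratio with high probability. They also gave a faster implementation of a step. Their analysis and those of [AV07, LS19] use exact distances. We apply all three inside the sketch.

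**Sketches that preserve partitions.** Cohen, Elder, Musco, Musco and Persu [CEM+15] obtained a constant factor with $O(\log k)$ dimensions by controlling only the distances between optimal centers. Makarychev, Makarychev and Razenshteyn [MMR19] obtained a factor $1+\epsilon$. Charikar, Henzinger, Hu, Vötsch and Waingarten [CHH+23] used the argument of [CEM+15] to prove a loss of $O(k^4)$ in one dimension. The factor $k^{4/m}$ in our upper bound comes from the same argument. Narayanan, Silwal, Indyk and Zamir [NSIZ21] showed that Gaussian maps need $\Omega(\log k)$ dimensions, using the closest pair among $k+1$ points. Lemma 6.1 is a quantitative form of their idea for arbitrary linear sketches.

**Sketches and discrete centers.** Charikar and Waingarten [CW22] showed that a Gaussian map needs $\Omega(\log n)$ dimensions to preserve the optimal cost accurately when the center must be an input point, even for $k=1$. Jiang, Krauthgamer, Sapir, Silwal and Yue [JKS+25] gave bounds in terms of the doubling dimension, which can be $\Theta(\log n)$. Our examples borrow from these works the observation that one of many orthogonal vectors lands in an unusually good place. Their bounds do not depend on how the solution is found. The new parts here are the dependence on the search budget, its interaction with $k$, and an upper bound that involves neither $n$ nor the doubling dimension.

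**Roadmap.** Section 3 gives definitions and tools. Section 4 constructs the hard instance. Section 5 states the formal results. Section 6 treats arbitrary linear sketches, and Section 7 concludes. Appendix A proves the upper bound.

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines the algorithm, and Section 3.3 collects the facts we use.

### 3.1 Notation

An input $P$ is a finite multiset in $\mathbb R^d$ with more than $k$ distinct points. Sums over $P$ count multiplicity. We write
$$\mathrm{cost}(P,C):=\sum_{x\in P}\min_{c\in C}\|x-c\|^2,\qquad \mathrm{OPT}:=\min_{C\subset\mathbb R^d,\ |C|=k}\mathrm{cost}(P,C)>0 .$$
Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

### 3.2 Related Definitions

**Definition 3.1** (Sketch). An *oblivious linear sketch* is a random nonzero matrix $\Pi\in\mathbb R^{m\times d}$ whose distribution does not depend on $P$. It is *Gaussian* if its entries are independent $N(0,1/m)$. The *sketched cost* of $C$ is $\phi(C):=\mathrm{cost}(\Pi P,\Pi C)$. A *$D^2$-sample* with respect to $C$ is a point $x\in P$ drawn with probability $\min_{c\in C}\|\Pi(x-c)\|^2/\phi(C)$.

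**Definition 3.2** (FastKMeans++ [LSS+22]). Draw $\Pi$ once, and then do the following.

1. Let $C$ consist of one uniformly random point of $P$. Then, $k-1$ times, add a $D^2$-sample to $C$.
2. Repeat $Z$ times: draw a $D^2$-sample $x$, and find $c\in C$ that minimizes $\phi(C\cup\{x\}\setminus\{c\})$. Make this swap if it strictly lowers $\phi$. Otherwise keep $C$, as in [LS19].
3. Return $C$.

Ties may be broken arbitrarily. The output is judged by $\mathrm{cost}(P,C)$.

### 3.3 Useful Lemmas

**Lemma 3.3** (Guarantees inside the sketch). *Fix $\Pi$, and let $\phi^*>0$ be the optimal $k$-means cost of $\Pi P$.*

1. *[AV07] After step 1, $\mathbb E[\phi(C)]\le8(\ln k+2)\phi^*$.*
2. *[LS19, Theorem 1] If $Z\ge Z_0(k)$, the output satisfies $\mathbb E[\phi(C)]=O(\phi^*)$.*
3. *[CGPR20, Theorem 1] If $Z\ge k$, the output satisfies $\phi(C)=O(\phi^*)$ with probability at least $0.99$.*

The theorem cited in part 3 gives probability $1-\exp(-\Omega(k^{0.1}))$ for large $k$. For bounded $k$, part 3 follows from part 1 and Markov's inequality.

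**Lemma 3.4** (Gaussian balls). *Let $\xi\sim N(0,I_m/m)$, $u\in\mathbb R^m$ and $s>0$. Then*
$$\tfrac12\,s^m e^{-m(\|u\|+s)^2/2}\le\Pr[\|\xi-u\|\le s]\le(\sqrt e\,s)^m .$$
*Also, $\mathbb E\|\xi\|^{4m}\le25^m$.*

*Proof.* The density at $0$ times the volume of the unit ball is $(m/2)^{m/2}/(m/2)!$, which lies in $[1/2,e^{m/2}]$. Bounding the density on the ball gives the first claim. For the second, $\mathbb E\|\xi\|^{4m}=\prod_{t=0}^{2m-1}(1+2t/m)$. ∎

For $u\ne0$, let $\kappa(u):=\|u\|^2/\|\Pi u\|^2$. For Gaussian $\Pi$, Lemma 3.4 gives
$$\Pr[\kappa(u)>s]\le(e/s)^{m/2}.\tag{1}$$

**Lemma 3.5** (Contraction). *Let $\Pi$ be Gaussian and let $X$ be a fixed set of at most $N$ points. Put $K:=\max\{N^{4/m},\ \max_{x\ne y\in X}\kappa(x-y)\}$. Then $\Pr[K>sN^{4/m}]\le(e/s)^{m/2}$ for $s\ge1$. If $m\ge3$, then for every fixed $u$,*
$$\mathbb E\big[K(\|u\|^2+\|\Pi u\|^2)\big]=O(N^{4/m})\,\|u\|^2 .$$

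*Proof.* The tail bound follows from (1) and a union bound. For $m\ge3$ and $s\ge e$ it is at most $(e/s)^{3/2}$, so $K$ has $L_{5/4}$ norm $O(N^{4/m})$. The ratio $\|\Pi u\|^2/\|u\|^2$ is an average of $\chi_1^2$ variables, so it has $L_5$ norm $O(1)$. Apply Hölder's inequality. ∎

## 4 Hard Instance

Section 4.1 defines the instance, and Section 4.2 describes its sketch. Section 4.3 shows that the search reaches a good solution. Section 4.4 shows that it then abandons that solution.

**Theorem 4.1** (Hard instance). *There is an absolute integer constant $\Gamma$ with the following property. Let $m\ge1$, $Q:=\Gamma^m$, $k\ge Q^3$ and $Z\ge Q^{18}k$. There is an input on which, with probability at least $0.9$, FastKMeans++ with a Gaussian sketch passes through a $3$-approximation and then returns a set of cost $\Omega(k^{4/m}(Z/k)^{2/(m+2)})\cdot\mathrm{OPT}$.*

In this section, $X\preceq Y$ means $X\le c^mY$ for an absolute constant $c$ that does not depend on $\Gamma$. A probability that is $\preceq1/Q$ is at most $(c/\Gamma)^m$. For large enough $\Gamma$, this is below $0.001$ for all $m$.

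### 4.1 Construction

Set
$$N:=\lfloor k/Q^2\rfloor,\qquad A:=k-2N+1,\qquad \lambda:=\Big\lfloor\Big(\frac{Z}{Q^{12}k}\Big)^{1/(m+2)}\Big\rfloor,\qquad M:=Q\lambda^m,$$
$$q:=\frac Q{NA},\qquad R:=\lambda q^{-1/m},\qquad \sigma:=\frac1{Q^7k\lambda^2},\qquad \tau:=\frac{\sigma}{Q^3},\qquad \eta:=\frac{10}{Q^{7}} .$$
The hypotheses give $Q\le N\le k/2\le A\le k$, $\lambda\ge\Gamma^2$ and $R\ge\lambda$. Since $NA\ge k^2/(4Q^2)$, we also have
$$R^2\ge\frac{k^{4/m}(Z/k)^{2/(m+2)}}{64\,\Gamma^{30}},\qquad \frac{\tau}{M}=\frac1{Q^{11}k\lambda^{m+2}}\ge\frac QZ .\tag{2}$$

Take orthonormal vectors $v,\ p_1,\dots,p_N,\ f_1,\dots,f_A,\ g_1,\dots,g_M$. The input consists of the following weighted points, for $j\le N$, $i\le A$ and $l\le M$.

| Type | Location | Weight |
|---|---|---|
| heavy point | $a_j:=Rp_j$ | $2$ |
| heavy point | $b_j:=a_j+v$ | $1$ |
| satellite | $s_j:=b_j+\lambda v$ | $\sigma$ |
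| anchor | $z_i:=Rf_i$ | $W$ |
| cloud point | $x_{il}:=z_i+\lambda g_l$ | $\tau/M$ |

The integer $W$ is chosen in Section 4.2. All weights are rational, so a common scaling turns them into multiplicities.

We call $\{a_j,b_j,s_j\}$ *gadget $j$*. Satellites and cloud points are *light*. Let $H$ be the set of heavy points and anchors, so that $|H|=k+1$. Let $\mu_j:=a_j+v/3$ be the weighted mean of $a_j$ and $b_j$.

### 4.2 Geometry of the Sketch

Write $|u|:=\|\Pi u\|/\|\Pi v\|$, so that $|v|=1$. In the rest of Section 4 we measure $\phi$ in these units, which does not affect the algorithm. Distances refer to $|\cdot|$ unless we say otherwise. Call $x_{il}$ *stray* if $|z_i-a_j|\le2\lambda|g_l|+10$ for some $j$.

**Lemma 4.2** (Geometry). *With probability at least $0.96$, all of the following hold.*

- **(E1)** *$|a_j-a_{j'}|\ge10\lambda$ for all $j\ne j'$, and $|a_j-z_i|\ge10$ for all $i,j$.*
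- **(E2)** *Some pair $(i,j)$ has $|s_j-z_i|\le\lambda$.*
- **(E3)** *Whenever $|s_j-z_i|\le\lambda+1$, some $l$ has $|x_{il}-\mu_j|\le1/10$.*
- **(E4)** *No cloud point is within $\Gamma^{-3}$ of a heavy point.*
- **(E5)** *$\frac1M\sum_l|g_l|^2\le Q$.*
- **(E6)** *$\frac1M\sum_{(i,l):\,x_{il}\text{ stray}}(1+|g_l|^2)\le Q^2$.*

*Proof.* By Lemma 3.4 and Markov's inequality, $r:=\|\Pi v\|$ lies in $[0.01,10]$ with probability at least $0.97$. Condition on such a $\Pi v$. The images of the other basis vectors remain independent Gaussians. By Lemma 3.4, a unit vector $g\perp v$ and a fixed $u\in\mathbb R^m$ satisfy
$$\Pr[\|\Pi g/r-u\|\le s]\preceq s^m,\quad\text{and}\quad \Pr[\|\Pi g/r-u\|\le s]\succeq s^m\ \text{ if }\|u\|,s\le3 .$$
Recall that $(\lambda/R)^m=q$ and $NAq=Q$. We show that each property fails with probability $\preceq1/Q$.

(E1) A union bound gives failure probability $\preceq N^2q+NAq\lambda^{-m}=QN/A+Q\lambda^{-m}\le3/Q$.

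(E2) Let $X$ count such pairs. Since $s_j-z_i=R(p_j-f_i)+(\lambda+1)v$ and $R\ge\lambda$, each pair qualifies with probability $\succeq q$. Hence $\mathbb EX\succeq Q$. Pairs with no common index are independent. Given that one pair qualifies, a pair sharing exactly one index with it qualifies with probability $\preceq q$, because it involves a fresh basis vector. As $(N+A)q\le2$, we get $\operatorname{Var}X\preceq\mathbb EX$. Chebyshev's inequality gives $\Pr[X=0]\preceq1/Q$.

(E3) The expected number of pairs with $|s_j-z_i|\le\lambda+1$ is $\preceq Q$. Condition on $\Pi p_j$ and $\Pi f_i$ for such a pair. Then $|z_i-\mu_j|\le3\lambda$, so each $l$ succeeds independently with probability at least $(c\lambda)^{-m}$, for an absolute $c$. All $M$ indices fail with probability at most $\exp(-Q/c^m)\le2c^{2m}/Q^2$. Multiply by the expected number of pairs.

(E4) The expected number of violations is $\preceq NAM(\Gamma^{-3}/R)^m=1/Q$.

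(E5) We have $\mathbb E|g_l|^2\le10^4$. Apply Markov's inequality.

(E6) Given $\Pi g_l$, the point $x_{il}$ is stray with probability $\preceq Nq(1+|g_l|)^m$. The left side of (E6) therefore has expectation $\preceq Q\,\mathbb E(1+|g_1|)^{m+2}\preceq Q$, by the moment bound in Lemma 3.4. Apply Markov's inequality. ∎

Almost surely, distinct locations have distinct images. For each such $\Pi$, as $W\to\infty$, the first statement below eventually holds and the probability of the second tends to $1$.

- **(E7)** Every set of input points that omits an anchor has larger sketched cost than every set that contains all anchors.
- **(E8)** The first $A$ centers chosen are the anchors.

By dominated convergence, we can fix $W$ so that both hold with probability at least $0.99$. Call $\Pi$ *typical* if (E1)–(E7) hold. Lemmas 4.3–4.6 concern a fixed typical $\Pi$.

### 4.3 Reaching a Good Solution

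Let $\phi_{\rm hv}(C)$ be the part of $\phi(C)$ paid by heavy points.

**Lemma 4.3** (Cost of light points). *If $C$ contains all anchors and $\phi_{\rm hv}(C)\le k$, then $\phi(C)\le\phi_{\rm hv}(C)+\eta$.*

*Proof.* By (E5), the cloud points pay at most $A\tau\lambda^2Q\le Q^{-9}$. Satellite $s_j$ pays at most $2\sigma(\lambda+1)^2+2\sigma\min_{c\in C}|a_j-c|^2$. Together the satellites pay at most $8k\sigma\lambda^2+\sigma\phi_{\rm hv}(C)\le9Q^{-7}$. ∎

A *best set* is a minimizer of $\phi$ among the sets $H\setminus\{h\}$ with $h\in H$. By (E1), (E7) and Lemma 4.3, a best set $C_0$ satisfies $1\le\phi(C_0)\le1+\eta$.

**Lemma 4.4** (The search finds a best set). *Except with probability $0.02$, either (E8) fails or the algorithm holds a best set after at most $Qk+1$ local search steps.*

*Proof.* Call a set *clean* if it contains all anchors and no stray point. A non-stray cloud point satisfies $|x_{il}-a_j|\ge|z_i-a_j|-\lambda|g_l|>10$ for all $j$. Together with (E1), this shows that every member of a clean set, other than $a_j$ and $b_j$, is at distance at least $10$ from $a_j$. So a heavy point outside a clean set pays at least $1$. Every clean set of size at most $k$ therefore has $\phi\ge1$.

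By (E6), the stray points pay at most $\tau\lambda^2Q^2=1/(Q^8k)$ under a clean set. Hence, once the anchors are chosen, the probability that any of the next $2Qk$ samples is stray is at most $2Q^{-7}$. By Lemma 3.3(1), seeding ends with $\phi\le k$ except with probability $16(\ln k+2)/k\le0.01$. The sketched cost never increases afterwards.

Consider a local search step from a clean set $C$ with $\phi(C)\le k$ and $u:=|H\setminus C|\ge2$. Say that a gadget is *half covered* if exactly one of its heavy points is a center. Call the sample $h$ *productive* if it is heavy and some gadget is half covered by $C':=C\cup\{h\}$.

*The sample is productive with probability at least $0.9$.* It is light with probability at most $\eta$. If it is heavy but not productive, it completes the only half covered gadget, so it pays at most $2$. In that situation, since $u\ge2$, another gadget has neither heavy point in $C$, and that gadget pays at least $200$. This case therefore has probability at most $0.01$.

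*A productive sample decreases $u$.* We have $|C'\setminus H|=|H\setminus C'|=u-1$. One point of $H\setminus C'$ is served by its partner, so some $c\in C'\setminus H$ is needed by no heavy point. By Lemma 4.3,
$$\phi(C'\setminus\{c\})\le\phi_{\rm hv}(C')+\eta\le\phi(C)-1+\eta<\phi(C).$$
Removing a heavy point from $C'$ instead gives cost at least $\phi_{\rm hv}(C')+1$. Removing an anchor is ruled out by (E7). So the algorithm swaps $h$ for a center outside $H$.

No step changes $u$ by more than one. The drift of $u$ is thus at most $-0.8$ until $u=1$ or the set stops being clean. The expected time until this happens is at most $2k$, so it happens within $Qk$ steps except with probability $2/Q$.

When $u=1$, we have $C=H\setminus\{h\}$ for a heavy point $h$. The next sample is $h$ except with probability $\eta$, and that step ends in a best set. For large $\Gamma$, the failure probabilities sum to at most $0.02$. ∎

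**Lemma 4.5** (Location of the vacancy). *Every best set is $H\setminus\{b_j\}$ for some $j$ such that $|s_j-z_i|\le\lambda+1$ for some $i$.*

*Proof.* Let $\delta(h):=\phi(H\setminus\{h\})-\phi(H)$. Take $j$ as in (E2), and remove $b_j$ from $H$. The point $b_j$ now pays $1$. No satellite pays more: $s_j$ has an anchor at least as close as $b_j$, and the other satellites are closer to their own gadgets by (E1).

If a cloud point $x_{il}$ pays more, then $|x_{il}-b_j|\le\lambda|g_l|$, so it is stray. Reassigning it to $a_j$ raises its squared distance by at most $2\lambda|g_l|+1\le2\lambda(1+|g_l|^2)$. By (E6),
$$\delta(b_j)\le1+2\lambda\tau Q^2<1+2\lambda\sigma<2 .$$

Now suppose that no anchor is within $\lambda+1$ of $s_{j'}$. Removing $b_{j'}$ raises the distance of $s_{j'}$ from $\lambda$ to $\lambda+1$, so $\delta(b_{j'})\ge1+2\lambda\sigma$. Finally, $\delta(a_{j'})\ge2$ for every $j'$, and anchors are excluded by (E7). ∎

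### 4.4 Leaving the Good Solution

We use the identity
$$2|a_j-c|^2+|b_j-c|^2=\tfrac23+3|c-\mu_j|^2 .\tag{3}$$

**Lemma 4.6** (Every improvement is harmful). *Let $C_0$ be a best set. If $C\subseteq P$, $|C|\le k$ and $\phi(C)<\phi(C_0)$, then $\mathrm{cost}(P,C)\ge2R^2$.*

*Proof.* By (E7), $C$ contains all anchors, so it has at most $2N-1$ other centers. Let $U_j:=\{x:|x-a_j|\le3\}$. By (E1), these sets are disjoint and contain no anchor or satellite.

Since $\phi(C)<1+\eta$, the nearest centers of $a_j$ and $b_j$ lie in $U_j$. If $U_j$ holds only one center, these two points pay at least $2/3$ by (3). This can happen for at most one $j$. By counting, exactly one $U_j$ holds one center, all the others hold two, and there are no further non-anchor centers. In particular, $C$ contains no satellite.

Suppose the single center in $U_j$ is $a_j$ or $b_j$. Then its partner pays at least $1$. Every heavy point of every other gadget must therefore have a center within $\sqrt\eta<\Gamma^{-3}$. By (E1) and (E4), that center is the point itself. So $C=H\setminus\{h\}$ for some $h$, which contradicts the minimality of $C_0$.

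Hence $C$ contains no point of gadget $j$. All other input points are orthogonal to $p_j$, so $a_j$ pays at least $2R^2$ in the original space. ∎

*Proof of Theorem 4.1.* With probability at least $0.93$, the sketch is typical and the algorithm holds a best set $C_0=H\setminus\{b_j\}$ after at most $Qk+1\le Z/2$ steps.

In the original space, $\mathrm{cost}(P,C_0)\le1+N\sigma(\lambda+1)^2+A\tau\lambda^2\le2$. In any solution, two points of $H$ share a center, which costs at least $2/3$. Thus $2/3\le\mathrm{OPT}\le2$, and $C_0$ is a $3$-approximation.

By Lemma 4.5 and (E3), some cloud point $x$ has $|x-\mu_j|\le1/10$. By (3) and Lemma 4.3, swapping $x$ for $a_j$ gives sketched cost at most $0.7+\eta<\phi(C_0)$. The distance from $x$ to $C_0$ is at least $1/5$. By (2), each step taken from $C_0$ samples $x$ with probability at least
$$\frac{\tau}{M}\cdot\frac{1/25}{2}\ge\frac Q{50Z}.$$
So the algorithm leaves $C_0$ during the remaining steps, except with probability $e^{-Q/100}\le0.01$.

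From then on $\phi<\phi(C_0)$. By Lemma 4.6, the output costs at least $2R^2\ge R^2\cdot\mathrm{OPT}$, and (2) completes the proof. ∎

## 5 Main Result

Let $\Psi:=k^{4/m}(1+Z/k)^{2/(m+2)}$.

**Theorem 5.1** (Formal version of Theorem 1.1). *Let $k\ge2$, $m\ge1$ and $Z\ge0$. Let $C$ be the output of FastKMeans++ with a Gaussian sketch.*

1. *On some input, $\mathrm{cost}(P,C)=\Omega(\Psi)\cdot\mathrm{OPT}$ with probability at least $1/2$.*
2. *If $Z\ge k$, then on every input, $\mathrm{cost}(P,C)=O(\Psi)\cdot\mathrm{OPT}$ with probability at least $0.9$.*
3. *If $m\ge3$ and $Z\ge Z_0(k)$, then on every input, $\mathbb E[\mathrm{cost}(P,C)]=O(\Psi)\cdot\mathrm{OPT}$.*

*Proof.* Parts 2 and 3 follow from Lemma 3.3 and Lemma A.3 with $T=k+Z$. For part 1, let $Q=\Gamma^m$ and consider three cases.

- If $Z<Q^{18}k$, then $\Psi\le2\Gamma^{36}k^{4/m}$. Apply Lemma 6.1.
- If $Z\ge Q^{18}k$ and $k<Q^3$, then $\Psi\le2\Gamma^{12}Z^{2/(m+2)}$. Apply Lemma 6.2 with $T=Z$.
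- Otherwise, apply Theorem 4.1. ∎

**Theorem 5.2** (Formal version of Theorem 1.2). *Let $k\ge2$, $n\ge2k$, $m\ge1$ and $Z\ge1$, and let $d$ be sufficiently large in terms of these. For every oblivious linear sketch $\Pi\in\mathbb R^{m\times d}$, there is an input with at most $n$ points on which, with probability at least $1/2$, FastKMeans++ has ratio*
$$\Omega\big(k^{4/m}+\min\{n,Z\}^{2/(m+2)}\big).$$

*Proof.* Use Lemma 6.1, or Lemma 6.2 with $T=\min\{Z,n-k\}$, whichever gives the larger bound. ∎

**Corollary 5.3** (Optimal sketch dimension). *Let $n\ge2k$ and $Z\ge Z_0(k)$, and consider FastKMeans++ on inputs with at most $n$ points. A Gaussian sketch with $m\ge3+\ln\min\{n,Z\}$ gives expected ratio $O(1)$. For sufficiently large $d$, every oblivious linear sketch that gives expected ratio at most $\alpha$, where $\alpha\ge2$, has $m=\Omega(\log\min\{n,Z\}/\log\alpha)$.*

*Proof.* The lower bound follows from Theorem 5.2. For the upper bound, if $Z\le n$ then $\Psi=O(1)$ and Theorem 5.1(3) applies.

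If $n<Z$, define $K$ as in Lemma 3.5 with $X=P$ and $N=n$. Then $\mathrm{cost}(P,C)\le K\phi(C)$. By Lemma 3.3(2), $\mathbb E[\phi(C)\mid\Pi]=O(\sum_x\|\Pi(x-c^*(x))\|^2)$, where $c^*(x)$ is the optimal center of $x$. Lemma 3.5 bounds the expected ratio by $O(n^{4/m})=O(1)$. ∎

## 6 Arbitrary Linear Sketches

Section 6.1 proves the loss due to $k$, and Section 6.2 proves the loss due to $Z$.

Both proofs build an instance in some $\mathbb R^D$ and map it into $\mathbb R^d$ by a matrix $U$ with independent $N(0,1/d)$ entries. For large $d$, with probability at least $0.99$, we have $\frac12\|x\|^2\le\|Ux\|^2\le2\|x\|^2$ for all $x\in\mathbb R^D$. On this event, approximation ratios shrink by a factor of at most $4$. For fixed $\Pi$, the columns of $\Pi U$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=\Pi\Pi^\top/d$.

We prove each bound for every fixed $\Pi$ and a random input. Averaging then gives one input that is hard for a given distribution of $\Pi$.

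### 6.1 Loss from the Number of Clusters

**Lemma 6.1** (First part of Theorem 5.2). *Let $d$ be sufficiently large. For every oblivious linear sketch, and every algorithm that sees only $\Pi$ and $\Pi P$ and selects $k$ input points, some input with $k+1$ points forces ratio $\Omega(k^{4/m})$ with probability at least $1/2$.*

*Proof.* Let $\theta:=e^{40}(20/k)^{4/m}$. If $\theta\ge1$, the claim is trivial because every ratio is at least $1$. So assume $\theta<1$, which implies $k>20$. Put $\rho:=\sqrt{1-\theta}$.

Start with an orthonormal basis $g_1,\dots,g_{k+1}$. Choose distinct indices $I,J$ uniformly at random, and replace $g_J$ by $\rho g_I+\sqrt\theta\,g_J$. This instance has $\mathrm{OPT}\le1-\rho\le\theta$. If the index $i^*$ omitted by the algorithm is not in $\{I,J\}$, the cost is at least $2$. It suffices to prove $\Pr[i^*\in\{I,J\}]\le1/4$.

The sketched points have the law of $\Sigma^{1/2}y_1,\dots,\Sigma^{1/2}y_{k+1}$. Here the $y_i\sim N(0,I_m)$ are independent, except that $y_I$ and $y_J$ have correlation $\rho$ in each coordinate. We may give the $y_i$ to the algorithm.

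Let $\mathbb E_0$ refer to fully independent $y_i$. Given $\{I,J\}=\{i,j\}$, the likelihood ratio against this law is
$$\Lambda_{ij}=\Lambda_{ji}=\theta^{-m/2}\exp\Big(\frac{\|y_j\|^2}2-\frac{\|y_j-\rho y_i\|^2}{2\theta}\Big),\qquad \mathbb E_0[\Lambda_{ij}\mid y_i]=1 .$$
Let $\Lambda'_{ij}:=\Lambda_{ij}\mathbf 1[\|y_i\|^2,\|y_j\|^2\le40m]$. Then $\Lambda'_{ij}\le\theta^{-m/2}e^{20m}=k^2/400$, and hence $\mathbb E_0[(\Lambda'_{ij})^2]\le k^2/400$.

Given $y_i$, the terms of $S_i:=\sum_{j\ne i}\Lambda'_{ij}$ are independent and have mean at most $1$. Therefore
$$\mathbb E_0\max_iS_i\le k+\Big(\sum_i\mathbb E_0\operatorname{Var}(S_i\mid y_i)\Big)^{1/2}\le k+\frac k{20}\sqrt{k(k+1)} .$$
By Markov's inequality, the planted pair violates the truncation with probability at most $0.05$. Thus
$$\Pr[i^*\in\{I,J\}]\le0.05+\binom{k+1}2^{-1}\mathbb E_0[S_{i^*}]\le0.05+\frac2k+0.1\le\frac14 .\qquad∎$$

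### 6.2 Loss from the Number of Steps

**Lemma 6.2** (Second part of Theorem 5.2). *Let $1\le T\le Z$ and let $d$ be sufficiently large. For every oblivious linear sketch, there is an input with at most $T+k$ points on which FastKMeans++ has ratio $\Omega(T^{2/(m+2)})$ with probability at least $1/2$.*

*Proof.* Let $\lambda:=10^{-5}T^{1/(m+2)}$. The claim is trivial if $\lambda<1$. Otherwise put $M:=\lceil5(600\lambda)^m\rceil$ and $w:=\lfloor T/150\rfloor$. Then $w\ge10^7M\lambda^2$.

Take orthonormal vectors $v,g_1,\dots,g_M$. The *main group* consists of $w$ copies of $v$, $w$ copies of $-v$, and the points $\lambda g_1,\dots,\lambda g_M$. Add $k-1$ singleton groups at $Gv,2Gv,\dots,(k-1)Gv$, for a large $G$. This instance has at most $T+k$ points, and $\mathrm{OPT}\le2w+M\lambda^2\le3w$.

Scale $\Pi$ so that the eigenvalues $\nu_i$ of $\Sigma$ sum to $1$. For $\xi\sim N(0,\Sigma)$, we can write $\|\xi\|^2=\sum_i\nu_i\gamma_i^2$ with independent standard Gaussians $\gamma_i$. For $0<s\le1$,
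$$(s/3)^m\le\Pr[\|\xi\|\le s]\le\sqrt e\;\mathbb E\,e^{-\|\xi\|^2/(2s^2)}=\sqrt e\prod_i(1+\nu_i/s^2)^{-1/2}\le\sqrt e\,s .$$
The first inequality comes from requiring $|\gamma_i|\le s$ for all $i$. By these bounds and Markov's inequality, the following hold together with probability at least $0.96$:
$$\|\Pi Uv\|\ge\frac1{100},\qquad \min_l\|\Pi Ug_l\|\le\frac1{200\lambda},\qquad \sum_l\|\Pi Ug_l\|^2\le100M .$$
Assume that they do, and use the units $|u|:=\|\Pi Uu\|/\|\Pi Uv\|$. Then some point $x=\lambda g_l$ has $|x|\le1/2$, and $\sum_l|\lambda g_l|^2\le w/10$.

The main group lies within $\sqrt w$ of the origin. So for $G$ large in terms of $k$ and $w$, seeding picks one center from each group with probability at least $0.99$, and no improving swap changes that pattern. If $c$ is the center in the main group, then
$$\phi=2w(1+|c|^2)+\sum_l|\lambda g_l-c|^2\in\big[\,2w(1+|c|^2),\ 2.2w(1+|c|^2)\,\big].$$
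In particular, $\phi\ge4w$ when $c=\pm v$, and $\phi\le2.75w$ when $c=x$.

While $\phi\ge4w$, we have $|c|\ge0.9$. Each such step samples $x$ with probability at least
$$\frac{(|c|-1/2)^2}{2.2w(1+|c|^2)}\ge\frac1{30w}.$$
Since $Z\ge150w$, the final sketched cost is below $4w$ except with probability $e^{-5}$. The final center in the main group is then one of the points $\lambda g_l$, so the copies of $\pm v$ pay at least $2w\lambda^2$. After the map $U$, the ratio is at least $\lambda^2/6$. The total failure probability is below $0.1$. ∎

## 7 Conclusion

For Gaussian sketches and $Z\ge k$, we determined the constant-probability approximation ratio of FastKMeans++ up to absolute constants. With the prescribed number of steps, the sketch dimension can be reduced from $\log n$ to $\log k$, and no oblivious linear sketch allows a smaller order. The factor that grows with $Z$ comes from returning the points that won the search. Resampling the centers removes it in the range of Theorem 5.1(3), as Section A.4 shows.

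Two questions remain. For arbitrary linear sketches we proved the two losses separately, and we do not know whether they must multiply. For $Z<k$, our upper and lower bounds differ by a factor $O(\log k)$.

## Appendix A: Upper Bound

**Roadmap.** Section A.1 isolates the pairs of points that the sketch contracts badly. Section A.2 bounds the damage they cause for a fixed sketch. Section A.3 averages over the sketch, and Section A.4 treats resampling. Throughout, $\Pi$ is Gaussian.

The proof applies to any *$T$-sample method*, by which we mean an algorithm of the following form. It draws $x_1$ uniformly from $P$. For $t=2,\dots,T$, it chooses a nonempty set $C_t$ of at most $k$ points, based on $\Pi$ and the past, and draws a $D^2$-sample $x_t$ with respect to $C_t$. It returns a set $C\subseteq\{x_1,\dots,x_T\}$ with $\phi(C)\le\phi(C_t)$ for all $t$. FastKMeans++ is such a method with $T=k+Z$.

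### A.1 Bad Pairs

Fix an optimal solution with centers $c_1^*,\dots,c_k^*$ and clusters $P_1,\dots,P_k$. Let $c^*(x)$ be the center of $x$. Define
$$K_0:=k^{4/m},\qquad K:=\max\{K_0,\ \max_{i\ne j}\kappa(c_i^*-c_j^*)\},$$
$$\Delta_x:=\|x-c^*(x)\|^2+\|\Pi(x-c^*(x))\|^2,\qquad \Delta:=\sum_{x\in P}\Delta_x .$$
Note that $\phi^*\le\Delta$ and $\mathbb E\Delta=2\,\mathrm{OPT}$. Fix $L\ge10$, and call a pair $(x,y)$ *bad* if $\|x-y\|^2>KL\|\Pi(x-y)\|^2$.

**Lemma A.1.** *All $x,y\in P$ satisfy*
$$\|x-y\|^2\le5K\big(\|\Pi(x-y)\|^2+\Delta_x+\Delta_y\big),\tag{4}$$
$$\|x-y\|^2\le KL\|\Pi(x-y)\|^2+10K\Delta_y+10K\Delta_x\mathbf 1[(x,y)\text{ is bad}].\tag{5}$$

*Proof.* As in [CEM+15], we pass through the optimal centers:
$$\|x-y\|\le\|x-c^*(x)\|+\|y-c^*(y)\|+\sqrt K\big(\|\Pi(x-y)\|+\|\Pi(x-c^*(x))\|+\|\Pi(y-c^*(y))\|\big).$$
Cauchy–Schwarz and $K\ge1$ give (4). For a bad pair, $5K\|\Pi(x-y)\|^2\le\|x-y\|^2/2$, so (4) gives $\|x-y\|^2\le10K(\Delta_x+\Delta_y)$. For any other pair, (5) holds by definition. ∎

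### A.2 Cost for a Fixed Sketch

Define
$$B_y:=\sum_{x\in P}\Delta_x\mathbf 1[(x,y)\text{ is bad}],\qquad \bar B_j:=\frac1{|P_j|}\sum_{y\in P_j}B_y,\qquad B:=\sum_{j=1}^k\bar B_j .$$
These quantities depend on $\Pi$ but not on the run.

**Lemma A.2** (Cost in the original space). *For every $T$-sample method, there is a random variable $S\ge0$ such that*
$$\mathrm{cost}(P,C)\le10\,\mathrm{OPT}+8K\big(L\phi(C)+10\Delta+10S\big),\qquad \mathbb E[S\mid\Pi]\le\Delta+40TB .$$

*Proof.* Let $D(y)$ and $D_t(y)$ be the squared sketched distances from $y$ to $C$ and to $C_t$. Put
$$Y_j:=\{y\in P_j:B_y\le4\bar B_j\},\qquad Y_j':=\{y\in Y_j:D(y)\le4\phi(C)/|P_j|\}.$$
Each of the two conditions excludes at most a quarter of $P_j$, so $|Y'_j|\ge|P_j|/2$.

Write $o_j:=\mathrm{cost}(P_j,\{c_j^*\})$ and $r_j:=\min_{c\in C}\|c_j^*-c\|$. The triangle inequality gives
$$\mathrm{cost}(P_j,C)\le2|P_j|r_j^2+2o_j,\qquad |Y_j'|\,r_j^2\le2\,\mathrm{cost}(Y_j',C)+2o_j .$$
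Hence
$$\mathrm{cost}(P,C)\le10\,\mathrm{OPT}+8\sum_j\mathrm{cost}(Y_j',C).\tag{6}$$

Define $h_1(x):=|P|\,\Delta_x$. For $t\ge2$, define
$$h_t(x):=\Delta_x\sum_j\sum_{y\in Y_j}\mathbf 1\Big[(x,y)\text{ is bad and }\|\Pi(x-y)\|^2\le\frac{4\phi(C_t)}{|P_j|}\Big].$$
Let $S:=\sum_{t=1}^Th_t(x_t)$.

Take $y\in Y'_j$, and let $x_t\in C$ be its nearest center in the sketch. If $t\ge2$, then $\|\Pi(x_t-y)\|^2\le4\phi(C)/|P_j|\le4\phi(C_t)/|P_j|$. So if $(x_t,y)$ is bad, then $y$ contributes $\Delta_{x_t}$ to $h_t(x_t)$. This also holds for $t=1$, since $h_1$ counts every point. Summing (5) over these pairs gives
$$\sum_j\mathrm{cost}(Y_j',C)\le KL\phi(C)+10K\Delta+10KS .$$
Together with (6), this proves the first claim.

For the second claim, $\mathbb E[h_1(x_1)\mid\Pi]=\Delta$. For $t\ge2$, the function $h_t$ is determined before $x_t$ is drawn. Every pair $(x,y)$ that it counts, with $y\in Y_j$, satisfies
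$$D_t(x)\le2D_t(y)+2\|\Pi(x-y)\|^2\le2D_t(y)+\frac{8\phi(C_t)}{|P_j|}.$$
This is the kind of estimate used in sensitivity sampling (see [CW22]). Exchanging the sums over $x$ and $y$, we get
$$\mathbb E[h_t(x_t)\mid\Pi,\text{past}]=\sum_x\frac{D_t(x)}{\phi(C_t)}h_t(x)\le\sum_j\sum_{y\in Y_j}\Big(\frac{2D_t(y)}{\phi(C_t)}+\frac8{|P_j|}\Big)B_y\le\sum_j4\bar B_j\,(2+8)=40B .\qquad∎$$

### A.3 Averaging over the Sketch

**Lemma A.3** (Upper bound part of Theorem 5.1). *Consider a $T$-sample method with $T\ge k$. Let $\beta\ge1$ and $\Psi_T:=k^{4/m}(T/k)^{2/(m+2)}$.*

1. *If $\Pr[\phi(C)\le\beta\phi^*]\ge0.99$, then $\mathrm{cost}(P,C)=O(\beta\Psi_T)\cdot\mathrm{OPT}$ with probability at least $0.9$.*
2. *If $m\ge3$ and $\mathbb E[\phi(C)\mid\Pi]\le\beta\phi^*$, then $\mathbb E[\mathrm{cost}(P,C)]=O(\beta\Psi_T)\cdot\mathrm{OPT}$.*

*Proof.* Take $L:=10(T/k)^{2/(m+2)}$, so that $K_0L=10\Psi_T$. Put $p:=(e/(K_0L))^{m/2}$. Then
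$$Tkp=(T/k)(e/L)^{m/2}\le(T/k)^{2/(m+2)}\le L.\tag{7}$$

Fix $x\ne y$ and write $\kappa:=\kappa(x-y)$. If $(x,y)$ is bad, then $\kappa>K_0L$ and $K<\kappa/L$. Split $u:=x-c^*(x)$ into its components $u_\parallel$ and $u_\perp$, parallel and orthogonal to $x-y$. The vector $\Pi u_\perp$ is centered and independent of $\Pi(x-y)$. So on the event $\kappa\ge1$,
$$\mathbb E[\Delta_x\mid\Pi(x-y)]=\|u\|^2+\|u_\parallel\|^2/\kappa+\|u_\perp\|^2\le2\|u\|^2 .\tag{8}$$

*Part 1.* By (1) and (8), $\mathbb E[\Delta_x\mathbf 1[(x,y)\text{ is bad}]]\le2p\|u\|^2$. Summing gives $\mathbb EB\le2kp\,\mathrm{OPT}$. By Lemma A.2 and (7), $\mathbb ES\le82L\,\mathrm{OPT}$.

By Lemma 3.5, Markov's inequality and the hypothesis, each of the following holds with probability at least $0.99$:
$$K\le10^4eK_0,\qquad \Delta\le200\,\mathrm{OPT},\qquad S\le8200L\,\mathrm{OPT},\qquad \phi(C)\le\beta\Delta .$$
When all four hold, Lemma A.2 gives $\mathrm{cost}(P,C)=O(\beta K_0L)\,\mathrm{OPT}$.

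*Part 2.* For $m\ge3$, integrating (1) gives
$$\mathbb E[\kappa\mathbf 1[\kappa>s]]\le\frac m{m-2}\,s\,(e/s)^{m/2}\le3s(e/s)^{m/2}.$$
Combining this with (8), we obtain
$$\mathbb E\big[K\Delta_x\mathbf 1[(x,y)\text{ is bad}]\big]\le\frac{2\|u\|^2}L\,\mathbb E\big[\kappa\mathbf 1[\kappa>K_0L]\big]\le6K_0p\|u\|^2 .$$
By (7), $T\,\mathbb E[KB]\le6K_0Tkp\,\mathrm{OPT}\le6K_0L\,\mathrm{OPT}$. Lemma 3.5 gives $\mathbb E[K\Delta]=O(K_0)\,\mathrm{OPT}$. Finally, Lemma A.2 gives
$$\mathbb E[\mathrm{cost}(P,C)]=O\big(\mathrm{OPT}+\beta L\,\mathbb E[K\Delta]+T\,\mathbb E[KB]\big)=O(\beta K_0L)\,\mathrm{OPT}.\qquad∎$$

For $Z<k$, which includes plain $k$-means++ on the sketch, Lemma 3.3(1) lets us take $\beta=O(\log k)$.

### A.4 Resampling the Centers

The following consequence of the argument in [CEM+15] shows that the dependence on $Z$ can be avoided.

**Lemma A.4.** *Let $m\ge3$ and $Z\ge Z_0(k)$. After running FastKMeans++ with a Gaussian sketch, assign each point to its nearest center in the sketch. Replace each center by a uniformly random point assigned to it. The result has expected ratio $O(k^{4/m})$, which matches Lemma 6.1.*

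*Proof.* Let $V$ range over the resulting clusters. For every $c$, we have $\frac1{|V|}\sum_{x,y\in V}\|\Pi(x-y)\|^2\le2\sum_{x\in V}\|\Pi(x-c)\|^2$. By (4), the expected cost given $\Pi$ and $C$ is at most
$$\sum_V\frac1{|V|}\sum_{x,y\in V}\|x-y\|^2\le10K\big(\phi(C)+\Delta\big).$$
Lemma 3.3(2) and Lemma 3.5 bound the expectation of the right side by $O(k^{4/m})\,\mathrm{OPT}$. ∎
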